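# SOLVER-FREE LEARNING OF NEURAL VECTOR FIELDS: EXACT MINIMAX RATES WITHOUT IDENTIFIABILITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how accurately a neural vector field can be learned from $n$ noisy observations of one trajectory. The guarantee for Neural Autonomous Differential Equations (NADE) gives no rate, and it assumes identifiable weights and a parametric trajectory. We remove both assumptions and determine the minimax rate. For ReLU networks of any depth with $P\ge22$ weights and bounded path norm, the optimal mean squared error of the field along the orbit is, up to constant factors,

$$n^{-3/5}H^{1/5}\log^{2/5}(en^{1/7}/H),\qquad H=\min\{P\log n,\ n^{1/7}\}.$$

This is of order $(\log n/n)^{3/5}$ for fixed size and $n^{-4/7}$ for large networks. A solver-free estimator attains it under finite-variance noise, and its rollouts are also minimax optimal. Fixed analytic models behave differently: their fields can be learned along the orbit at the root-$n$ rate, even when their parameters cannot be identified.

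## 1 INTRODUCTION

An autonomous system

$$\dot s_0(t)=f_0(s_0(t)),\qquad s_0(t)\in\mathbb R^d, \tag{1}$$

can be learned without a differential equation solver by smoothing the observations and regressing velocities on states. NADE (Anonymous, 2027) does this with splines and a ReLU network. Its main result, Theorem 4.1 of that paper, shows that the parameters are consistent, that the fitted curve converges in $C^1$, and that

$$\int|\hat f(s_0(t))-f_0(s_0(t))|^2\,dt \tag{2}$$

tends to zero in probability.

That theorem does not say how fast (2) decreases. It also requires the trajectory to lie in a known finite-dimensional family and the orbit to determine the weights uniquely. The last condition fails for ordinary networks, whose hidden units can be permuted. We ask for the best possible rate without these conditions, and for its dependence on the size of the network.

### 1.1 Our approach and contributions

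The starting point is that a ReLU field with bounded path norm produces trajectories whose acceleration has bounded variation, uniformly in width and depth. This controls the error at fine time scales. The number of weights controls it at coarse scales. We match the integrated form of (1) against test functions that exploit both facts.

Our contributions are:

1. The minimax rate of (2) for ReLU fields, jointly in sample size and network size, with no logarithmic gap.
2. One solver-free estimator that attains this rate together with the optimal uniform rates for the field, the rollout and its velocity.
3. A proof that NADE's own regression loss is optimal for large networks when it is given a suitable first stage.
4. A root-$n$ bound for compact analytic families, with no identifiability or rank condition.

Section 2 reviews earlier work. Section 3 defines the estimator, Section 4 states the results, and Section 5 discusses their scope. The proofs are in Appendix A.

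## 2 BACKGROUND AND RELATED WORK

**Parametric two-stage estimators.** Gradient matching with splines goes back at least to Varah (1982). Brunel (2008) and Gugushvili & Klaassen (2012) obtain root-$n$ rates for smooth, identifiable and nondegenerate models. Dattner & Klaassen (2015) do so by integral matching, and Brunel et al. (2014) use test functions. We drop identifiability and nondegeneracy for analytic models, and show that no uniform root-$n$ bound is possible for ReLU models.

**Neural two-stage estimators.** The closest result is that of Li et al. (2021), who bound (2) for a kernel smoother followed by a ReLU network. They allow true fields outside the network class. Their stochastic error carries a factor exponential in the depth, and their theorem is an upper bound only.

**Nonparametric estimators.** Schötz (2024) and Schötz & Siebel (2024) give upper and lower bounds over Hölder classes. ReLU fields are in general only Lipschitz. For Lipschitz fields and a fixed horizon, the stochastic term in Schötz's squared-error bound is $(\log n/n)^{2/5}$. Our bound on (2) is polynomially smaller for networks of every size.

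**Wider related work.** We borrow several tools.

- The path norm is from Neyshabur et al. (2015). Zhang et al. (2018) write ReLU networks as differences of convex functions. Nakhleh & Nowak (2026) control the second-order variation of norm-bounded networks along lines, whereas we need it along trajectories.
- The exponent $4/7$ is known from derivative estimation over Besov balls (Donoho, 1995). That theory does not describe the dependence on network size.
- The estimator combines the basis of Alpert (1993), multiscale constraints (Grasmair et al., 2018), complexity weights (Birgé & Massart, 2001), tests built from a net (Yatracos, 1985), and the robust mean of Catoni (2012).
- The lower bound adapts the sharing of subcircuits due to Lupanov (1958).
- The analytic case uses a Noetherian argument of the kind in Françoise & Yomdin (1997).

## 3 SOLVER-FREE LEARNING BY MULTISCALE MATCHING

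Rescale time to $[0,1]$. We write $|\cdot|$ for the Euclidean norm, and $\langle\cdot,\cdot\rangle$, $\|\cdot\|_2$, $\|\cdot\|_\infty$ for the usual inner product and norms of functions on $[0,1]$. Throughout, $s_0$ solves (1) and we observe

$$Y_k=s_0(k/n)+\varepsilon_k,\qquad k=0,\dots,n,$$

where the errors are independent, $\mathbb E\varepsilon_k=0$ and $\mathbb E|\varepsilon_k|^2\le\sigma^2$. This is the noise assumption of the NADE theorem.

The unknown initial state $a_0=s_0(0)$ satisfies $|a_0|\le R$. The field $f_0$ belongs to a known class $\mathcal F$ whose members satisfy

$$|f(0)|\le R,\qquad |f(x)-f(y)|\le R|x-y|. \tag{3}$$

By Grönwall's inequality, all such trajectories stay in the closed centered ball $B$ of radius $\rho=(R+1)e^R$. Their velocities and accelerations are bounded in terms of $R$.

### 3.1 Recovery of the States

Let $N=\lfloor n/2\rfloor$ and $I_i=[i/N,(i+1)/N)$ for $0\le i<N$. Let $Y^{\rm e}$ be the step function equal to $Y_{2i}$ on $I_i$.

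Let $\Pi_j$ be the $L^2$ projection onto $\mathbb R^d$-valued functions that are polynomials of degree at most two on each dyadic interval of length $2^{-j}$. Choose $J$ with $2^J\le n^{1/5}<2^{J+1}$. The first-stage estimate $\hat s(t)$ is the point of $B$ nearest to $\Pi_JY^{\rm e}(t)$.

### 3.2 Multiscale Matching for the Velocity Field

For a candidate $(a,f)$, put

$$U_{a,f}(t)=a+\int_0^t f(\hat s(v))\,dv .$$

This is an integral along a fixed curve, so no initial value problem is solved.

Let $D_0=\Pi_0$ and $D_j=\Pi_j-\Pi_{j-1}$. The range of $D_j$ has dimension $M_j$, where $M_0=3d$ and $M_j=3d\,2^{j-1}$ for $j\ge1$. Fix an orthonormal basis $(e_{jk})_k$ of this range. For $j\ge1$, choose it with $3d$ elements supported on each dyadic interval of length $2^{1-j}$. These elements are orthogonal to quadratics.

A *test at level $j$* is a unit vector $g$ in the range of $D_j$, together with a weight $\Delta\ge1$. We use two kinds.

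- **Sparse tests.** For $0\le j\le J$ and $1\le m\le M_j$, take all $g=m^{-1/2}\sum_{k\in S}\pm e_{jk}$ with $|S|=m$. Their weight is $\Delta=2m\log(2eM_j/m)$.
- **Network tests.** These are used only when $\mathcal F$ is the class $\mathcal N(P,R)$ of Section 4 and $P\log n<n^{1/7}$. Let $\mathcal G$ be the $1/n$-net of Lemma A.1. For $1\le j\le J$ and $f,f'\in\mathcal G$, take the normalization of $D_j(U_{0,f}-U_{0,f'})$ whenever it is nonzero. Their weight is $\Delta=\log(eJ|\mathcal G|^2)$.

We estimate $\langle s_0,g\rangle$ from the odd-indexed observations. With $\psi(x)=\operatorname{sgn}(x)\log(1+|x|+x^2/2)$ and $\lambda=\sqrt{\Delta/N}$, set

$$T(g)=\frac1{\lambda N}\sum_{i=0}^{N-1}\psi\Big(\lambda N\int_{I_i}g(t)\cdot Y_{2i+1}\,dt\Big),\qquad \operatorname{tol}(g)=\sqrt{\Delta/n}+n^{-2/5}2^{-j}.$$

The training objective is

$$\mathcal L(a,f)=\max_{\text{tests}}\frac{|T(g)-\langle U_{a,f},g\rangle|}{\operatorname{tol}(g)},\qquad |a|\le R,\ f\in\mathcal F. \tag{4}$$

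Choose $(\hat a,\hat f)$ with $\mathcal L(\hat a,\hat f)<\inf\mathcal L+1$. For measurability, take the first such pair in a fixed countable set of candidates that is dense for uniform convergence on $B$.

### 3.3 Inference

The rollout $\hat x$ solves $\dot{\hat x}=\hat f(\hat x)$ with $\hat x(0)=\hat a$. This is the only step that uses a solver.

## 4 THEORETICAL ANALYSIS

A *ReLU network* is a finite directed acyclic graph with weighted edges. It has source nodes carrying $x_1,\dots,x_d$ and the constant $1$, and $d$ output nodes without outgoing edges. An output node computes the weighted sum of its inputs. A hidden node computes the positive part of that sum.

The *path norm* is the sum, over all paths from a source to an output, of the product of the absolute weights. Let $\mathcal N(P,R)$ be the set of fields computed with at most $P$ edges and path norm at most $R$. Depth and width are unrestricted, and $P=\infty$ allows every finite size. Any fixed architecture with bounded weights lies in some $\mathcal N(P,R)$ with $P$ finite.

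Define

$$H=\min\{P\log n,n^{1/7}\},\quad \ell=\log\frac{en^{1/7}}H,\quad r_n(P)=\frac{H^{1/5}\ell^{2/5}}{n^{3/5}},\quad \delta_n=\Big(\frac{\log n}n\Big)^{1/5}.$$

**Theorem 4.1 (Minimax rates for ReLU fields).** *Fix $d\ge1$ and $R,\sigma>0$. There are $c,C,n_0>0$, depending only on $(d,R,\sigma)$, such that the following holds for all $n\ge n_0$ and $22\le P\le\infty$.*

*(a) For every $f_0\in\mathcal N(P,R)$, the estimator of Section 3 satisfies*

$$\mathbb E\int_0^1|\hat f(s_0(t))-f_0(s_0(t))|^2dt\le C\,r_n(P), \tag{5}$$

$$\mathbb E\|\hat x-s_0\|_\infty^2\le C\delta_n^4,\qquad \mathbb E\|\dot{\hat x}-\dot s_0\|_\infty^2\le C\delta_n^2,\qquad \mathbb E\|(\hat f-f_0)\circ s_0\|_\infty^2\le C\delta_n^2. \tag{6}$$

*(b) All four rates are optimal. Let $a_0=0$ and let the errors be Gaussian with covariance $(\sigma^2/d)\,\mathrm{Id}$. For each of the four losses and every estimator, there is $f_0\in\mathcal N(P,R)$ for which the loss is at least $c$ times the stated rate with probability at least $1/2$.*

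The rate in (5) has the following regimes.

| Number of weights | Order of the minimax risk |
|---|---|
| $P\ge22$ fixed | $(\log n/n)^{3/5}$ |
| $22\le P\le n^{1/7-\epsilon}$, for fixed $\epsilon>0$ | $P^{1/5}(\log n/n)^{3/5}$ |
| $P\ge n^{1/7}/\log n$ | $n^{-4/7}$ |

Part (b) also covers estimators that train through a solver. Avoiding the solver therefore costs at most a constant factor in worst-case risk.

The uniform bounds do not depend on network structure.

**Proposition 4.2 (General classes).** *The bounds (6) hold for every class $\mathcal F$ satisfying (3).*

This covers every model in the NADE theorem, once its uniformly Lipschitz fields are extended from their compact domain to $\mathbb R^d$. If the parameter is identifiable, as assumed there, then (2) is a continuous function on a compact parameter set with a unique zero. Parameter consistency of our estimator then follows from (6).

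For large networks, NADE's second stage can be kept. Let $\mathcal S$ be the set of curves $s:[0,1]\to B$ with Lipschitz derivative and $\|\dot s\|_\infty+\|\ddot s\|_\infty+\operatorname{TV}(\ddot s)\le C_1$. Here $C_1=C_1(d,R)$ is large enough that $\mathcal S$ contains all trajectories of $\mathcal N(\infty,R)$, which is possible by Lemma A.1. Let $\tilde s\in\mathcal S$ minimize, to within $1$, the maximum of $|T(g)-\langle s,g\rangle|/\operatorname{tol}(g)$ over the sparse tests.

**Corollary 4.3 (The NADE regression).** *Let $f_0\in\mathcal N(P,R)$, and let $\tilde f\in\mathcal N(P,R)$ minimize*

$$\frac1{n+1}\sum_{k=0}^n|f(\tilde s(k/n))-\dot{\tilde s}(k/n)|^2$$

*to within $1/n$. Then $\mathbb E\|(\tilde f-f_0)\circ s_0\|_2^2\le Cn^{-4/7}$ for $n\ge n_0$. This is minimax optimal whenever $P\ge n^{1/7}/\log n$.*

The networks in the NADE experiments have $P>n$, so this is the relevant range of sizes for them.

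Finally, the slow rate at fixed size disappears for analytic models. These include fixed networks with tanh, sigmoid, softplus or GELU activations and bounded weights.

**Theorem 4.4 (Analytic fields).** *Let $\Theta\subset\mathbb R^p$ and $A\subset\mathbb R^d$ be compact. Let $(\theta,x)\mapsto f_\theta(x)$ be real analytic on a neighborhood of $\Theta\times\mathbb R^d$. In place of (3), assume that the solution of $\dot x=f_\theta(x)$, $x(0)=a$, exists on $[0,1]$ for every $(a,\theta)\in A\times\Theta$. Then the solver-free estimator (15) and its rollout satisfy*

$$\sup_{(a_0,\theta_0)\in A\times\Theta}\mathbb E\Big[\|(f_{\hat\theta}-f_{\theta_0})\circ s_0\|_\infty+\|\hat x-s_0\|_\infty+\|\dot{\hat x}-\dot s_0\|_\infty\Big]\le \frac C{\sqrt n}$$

*for $n\ge2$, where $C$ depends only on the model and $\sigma$.*

## 5 DISCUSSION AND LIMITATIONS

Identifiability is not needed to learn a field along the observed orbit. The rate is governed by how tightly the model can localize a change in velocity. A ReLU network with 22 weights can place a bump on an arbitrarily short interval, which forces the exponent $3/5$. A compact analytic family cannot do this. Larger ReLU networks can place more bumps, until the norm constraint stops the risk from growing.

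**Limitations.** As in the NADE theorem, the horizon is fixed, the true field belongs to the model, and the guarantees concern the observed orbit. We have not optimized the constants or $n_0$. The estimator uses $P$ and $R$. Objective (4) involves exponentially many tests and a global optimization, and we make no claim about its running time. For NADE's own regression loss, we prove optimality only in the range of Corollary 4.3.

## A MATHEMATICAL PROOFS

In Sections A.1–A.3, all constants, including those implicit in $\asymp$, depend only on $(d,R,\sigma)$. We take $n$ large in terms of these quantities, and in particular $22\log n\le n^{1/7}$. Write $r=r_n(P)$. Both bounds involve the critical resolution $X=(n\ell/H^2)^{1/5}$, which satisfies

$$X\ge H,\qquad \frac{X^2H}{n}=\frac{\ell}{HX^3}=r\ge n^{-3/5},\qquad \log\frac{X\ell}H=\frac75(\ell-1)+\frac65\log\ell. \tag{7}$$

### A.1 Auxiliary results

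**Lemma A.1 (Networks).**

1. *Every $f\in\mathcal N(\infty,R)$ satisfies (3).*
2. *If $f,f_0\in\mathcal N(\infty,R)$, then $(f\circ s_0)'$ has a version with total variation at most $C(d,R)$.*
3. *If $P\le n$, there is a finite set $\mathcal G$ of continuous fields with $\log|\mathcal G|\le CP\log n$, such that every $f\in\mathcal N(P,R)$ is within $1/n$ of a member of $\mathcal G$, uniformly on $B$.*

*Proof.* Define the mass of a node by $\nu(v)=1$ at sources and $\nu(v)=\sum_u|w_{uv}|\nu(u)$ elsewhere. The masses of the outputs sum to the path norm. By induction, node $v$ computes a $\nu(v)$-Lipschitz function whose absolute value at $0$ is at most $\nu(v)$. This proves part 1.

For part 2, we claim that node $v$ computes $p-q$, where $p,q$ are convex and $\nu(v)$-Lipschitz. Weighted sums preserve this property, after exchanging $p$ and $q$ at negative weights. Positive parts preserve it because $(p-q)_+=\max(p,q)-q$.

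Now let $p$ be convex and $R$-Lipschitz, and put $\kappa=\|\ddot s_0\|_\infty$. Then

$$p(s_0(t+h))+p(s_0(t-h))-2p(s_0(t))\ge-R\,|s_0(t+h)+s_0(t-h)-2s_0(t)|\ge-R\kappa h^2.$$

Thus $p(s_0(t))+R\kappa t^2/2$ is convex. It is also $C$-Lipschitz, so its derivative is monotone and bounded. Applying this to both convex parts of each output proves part 2.

For part 3, delete the hidden nodes of mass zero, which compute zero. At most $P$ hidden nodes remain. Replace $w_{uv}$ by $w_{uv}\nu(u)/\nu(v)$ when $v$ is hidden, and by $w_{uv}\nu(u)/R$ when $v$ is an output. The new network computes $f/R$. The absolute incoming weights at each node sum to at most $1$, so all node values on $B$ are bounded by $\rho$.

Round each weight toward zero to a multiple of $\epsilon=(R\sqrt d\rho Pn)^{-1}$. The error at a node is at most the largest error at its parents plus $\rho\epsilon$ times its indegree. It is therefore at most $\rho\epsilon P$, and $f$ changes by at most $1/n$. Listing the endpoints and weight of each edge shows that there are at most $\big((P+2d+1)^2(2/\epsilon+1)+1\big)^P$ rounded networks. ∎

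**Lemma A.2 (Stochastic errors).** *Put $\eta=\|\hat s-s_0\|_2$ and*

$$Z_0=\max_{\rm tests}\frac{|T(g)-\langle s_0,g\rangle|}{\sqrt{\Delta/n}}.$$

*Then $\mathbb E\eta^2\le Cn^{-4/5}$ and $\mathbb EZ_0^2\le C$.*

*Proof.* Cauchy–Schwarz gives $\sum_i|\int_{I_i}g|^2\le\|g\|_2^2/N$. Hence, for deterministic $g$,

$$\operatorname{Var}\langle Y^{\rm e},g\rangle\le\sigma^2\|g\|_2^2/N,\qquad \|\mathbb EY^{\rm e}-s_0\|_\infty\le C/n, \tag{8}$$

where the second bound holds because $s_0$ is Lipschitz. Bounded acceleration gives $\|s_0-\Pi_Js_0\|_2\le C4^{-J}$. Projection onto $B$ cannot increase the error, so

$$\mathbb E\eta^2\le C(2^{-4J}+n^{-2}+2^J/n)\le Cn^{-4/5}.$$

Next condition on the even-indexed observations, which fixes the tests. At level $j$ there are at most $(2eM_j/m)^m$ sparse tests of size $m$. The function $m\mapsto(m/(eM_j))^m$ decreases on $[1,M_j]$. Therefore

$$\sum_{\rm tests}e^{-\Delta}\le e^{-1}+\sum_{j\ge0}\sum_{m\ge1}\frac{2^{-m}}{eM_j}\le2.$$

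Fix a test and put $\xi_i=N\int_{I_i}g\cdot Y_{2i+1}$. With $v=\rho^2+\sigma^2$, we have $\sum_i\mathbb E\xi_i^2\le vN$. The mean $\mu=N^{-1}\sum_i\mathbb E\xi_i$ is within $C/n$ of $\langle s_0,g\rangle$.

The inequality $e^{\pm\psi(x)}\le1\pm x+x^2/2$ and independence give

$$\mathbb Ee^{\pm\lambda N(T(g)-\mu)}\le e^{v\Delta/2}.$$

By Markov's inequality and $\Delta\ge1$, for $x\ge0$,

$$\mathbb P\Big(|T(g)-\mu|>(v/2+1+x)\sqrt{\Delta/N}\Big)\le2e^{-\Delta-x}.$$

A union bound yields $\mathbb P(Z_0>C(1+x))\le4e^{-x}$, which proves the claim. ∎

The next lemma is deterministic and is the source of the rate.

**Lemma A.3 (From tests to derivatives).** *Let $u:[0,1]\to\mathbb R^d$ have a Lipschitz derivative, with $\|u\|_\infty+\|u''\|_\infty\le C$. Suppose that $Z\ge1$ and $|\langle u,g\rangle|\le Z\operatorname{tol}(g)$ for every sparse test. Then*

$$\|u\|_\infty\le CZ\delta_n^2,\qquad\|u'\|_\infty\le CZ\delta_n.$$

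*Suppose also that $\operatorname{TV}(u'')\le C$, and that either $H=n^{1/7}$ or*

$$\|D_ju\|_2\le CZ\big(\sqrt{H/n}+n^{-2/5}2^{-j}\big),\qquad1\le j\le J. \tag{9}$$

*Then $\|u'\|_2^2\le CZ^2r$.*

*Proof.* We differentiate piecewise polynomials within their cells. On a cell of length $h$, the function $u$ is within $Ch^2$ of a tangent line. Equivalence of norms on quadratics then shows that $\Pi_ju\to u$ and $(\Pi_ju)'\to u'$ in $L^\infty$. With $\beta_{jk}=\langle u,e_{jk}\rangle$, the same equivalence gives

$$\|u^{(q)}\|_\infty\le C\sum_{j\ge0}2^{j(q+1/2)}\max_k|\beta_{jk}|\quad(q=0,1),\qquad \|u'\|_2\le C\sum_{j\ge0}2^j\|D_ju\|_2. \tag{10}$$

*Coefficient bounds.* For $j\ge1$, subtracting a quadratic shows that $|\beta_{jk}|$ is at most $C2^{-5j/2}$ times the oscillation of $u''$ on the interval supporting $e_{jk}$. The coefficients at level $0$ are bounded. Thus, for all $j$,

$$\max_k|\beta_{jk}|\le C2^{-5j/2},\qquad\text{and}\qquad\sum_k|\beta_{jk}|\le C2^{-5j/2}\ \text{ if }\operatorname{TV}(u'')\le C. \tag{11}$$

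For $j\le J$, let $b_{j1}\ge b_{j2}\ge\cdots$ be the ordered values of $|\beta_{jk}|$. The sparse test on the $m$ largest coefficients, with matching signs, gives

$$b_{jm}\le Z\Big(\sqrt{2\log(2eM_j/m)/n}+n^{-2/5}2^{-j}m^{-1/2}\Big).$$

Since $\sum_{i\le m}\log(2eM_j/i)\le2m\log(2eM_j/m)$, it follows that

$$\sum_{i\le m}b_{ji}^2\le CZ^2\Big(\frac mn\log\frac{2eM_j}m+4^{-j}n^{-4/5}\log n\Big). \tag{12}$$

*Uniform bounds.* In (10), use the bound on $b_{j1}$ when $2^j\le1/\delta_n$, and use (11) otherwise. Since $\sqrt{\log n/n}=\delta_n^{5/2}$, we obtain

$$\|u^{(q)}\|_\infty\le CZ\big(\delta_n^{2-q}+n^{-2/5}\delta_n^{-q}\big)+C\delta_n^{2-q}\le CZ\delta_n^{2-q}.$$

For the $L^2$ bound, we divide the levels into three groups.

*Levels $j\le J$ with $2^j\le X$.* We have

$$\|D_ju\|_2\le CZ\big(\sqrt{H/n}+2^{-j}n^{-2/5}\sqrt{\log n}\big).$$

If $j=0$, or if $H=n^{1/7}$ and hence $X=H$, then $M_j\le CH$ and this is (12) with $m=M_j$. Otherwise it follows from (9). Moreover, $(J+1)n^{-2/5}\sqrt{\log n}\le Cn^{-3/10}$. By (7), these levels contribute at most $CZ(X\sqrt{H/n}+n^{-3/10})\le CZ\sqrt r$ to (10).

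*Levels $j\le J$ with $2^j=xX$ and $x>1$.* Put

$$\alpha=2^{-5j/2},\qquad\epsilon=\sqrt{\ell/n},\qquad\mu=\alpha/\epsilon=x^{-5/2}H/\ell.$$

If $\mu<1$, then (11) gives $\|D_ju\|_2^2\le C\alpha^2\le C\alpha\epsilon$.

If $\mu\ge1$, take $m=\lfloor\mu\rfloor$. Then $\mu/2\le m\le H\le X\le M_j$, and (7) gives

$$\log(2eM_j/m)\le\log(Cx^{7/2}X\ell/H)\le C\ell\log(ex).$$

The term $(m/n)\log(2eM_j/m)$ in (12) is therefore at most $C\alpha\epsilon\log(ex)$. The remaining coefficients satisfy

$$\sum_{i>m}b_{ji}^2\le\frac1m\Big(\sum_ib_{ji}\Big)^2\le C\alpha\epsilon.$$

Since $4^j\alpha\epsilon=rx^{-1/2}$, both cases yield

$$2^j\|D_ju\|_2\le CZ\Big(\sqrt r\,x^{-1/4}\sqrt{\log(ex)}+n^{-2/5}\sqrt{\log n}\Big).$$

The values of $x$ form a geometric progression with ratio $2$, so these levels also contribute at most $CZ\sqrt r$.

*Levels $j>J$.* By (11), they contribute at most $C2^{-3J/2}\le Cn^{-3/10}\le C\sqrt r$. ∎

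### A.2 Upper bounds

*Proof of Theorem 4.1(a) and Proposition 4.2.* Define

$$u(t)=\hat a-a_0+\int_0^t(\hat f-f_0)(s_0(v))\,dv.$$

By (3), $\|u\|_\infty+\|u''\|_\infty\le C$. For networks, Lemma A.1 also gives $\operatorname{TV}(u'')\le C$.

Poincaré's inequality on dyadic cells gives $\|D_jw\|_2\le C2^{-j}\|w'\|_2$ for absolutely continuous $w$ and $j\ge1$. It also holds for $j=0$ when $w(0)=0$.

The functions $U_{a_0,f_0}-s_0$ and $U_{\hat a,\hat f}-U_{a_0,f_0}-u$ vanish at $0$, and their derivatives have $L^2$ norm at most $2R\eta$. Applying the inequality to the first function gives $\mathcal L(a_0,f_0)\le Z_0+Cn^{2/5}\eta$. Applying it to the second gives, for every test,

$$|\langle u,g\rangle|\le\big(2\mathcal L(a_0,f_0)+1\big)\operatorname{tol}(g)+C2^{-j}\eta\le Z\operatorname{tol}(g),$$

where $Z=C(1+Z_0+n^{2/5}\eta)$. Lemma A.2 gives $\mathbb EZ^2\le C$.

We next check (9) when $\mathcal F=\mathcal N(P,R)$ and $H<n^{1/7}$. Choose $f,f'\in\mathcal G$ within $1/n$ of $\hat f,f_0$ respectively, and put $v_j=D_j(U_{0,f}-U_{0,f'})$. For $1\le j\le J$, Poincaré's inequality gives

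$$\|v_j-D_ju\|_2\le C2^{-j}(\eta+1/n).$$

If $v_j=0$, this proves (9). Otherwise $g=v_j/\|v_j\|_2$ is a network test with $\Delta\le CH$, and (9) follows from

$$\|D_ju\|_2\le|\langle u,g\rangle|+2\|v_j-D_ju\|_2.$$

Since $u'=(\hat f-f_0)\circ s_0$, Lemma A.3 now proves (5) and the last bound in (6). For the rollout, note that

$$\hat x(t)-s_0(t)=u(t)+\int_0^t\big[\hat f(\hat x(v))-\hat f(s_0(v))\big]dv.$$

Grönwall's inequality gives

$$\|\hat x-s_0\|_\infty\le e^R\|u\|_\infty,\qquad\|\dot{\hat x}-\dot s_0\|_\infty\le\|u'\|_\infty+Re^R\|u\|_\infty. \tag{13}$$

This completes (6), whose proof used only (3). ∎

*Proof of Corollary 4.3.* Since $s_0\in\mathcal S$, the function $u=\tilde s-s_0$ satisfies $|\langle u,g\rangle|\le(2Z_0+1)\operatorname{tol}(g)$ for every sparse test. Lemma A.3 with $H=n^{1/7}$ gives $\mathbb E(\|u\|_2^2+\|u'\|_2^2)\le Cn^{-4/7}$.

For every candidate $f$, the function $|f\circ\tilde s-\dot{\tilde s}|^2$ is $C$-Lipschitz. Its grid average is therefore within $C/n$ of its integral. Comparing $\tilde f$ with $f_0$ gives

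$$\|\tilde f\circ\tilde s-\dot{\tilde s}\|_2\le R\|u\|_2+\|u'\|_2+Cn^{-1/2}.$$

Hence $\|(\tilde f-f_0)\circ s_0\|_2\le2R\|u\|_2+2\|u'\|_2+Cn^{-1/2}$. Optimality follows from Theorem 4.1(b). ∎

### A.3 Lower bounds

*Proof of Theorem 4.1(b).* We perturb a constant field by $K$ pairs of small bumps, each pair having $b$ possible positions. Giving every bump its own weights would lose a logarithmic factor near $P=n^{1/7}/\log n$, so groups of bumps will share subnetworks.

*Step 1: Parameters.* Set

$$b=\Big\lceil\frac{16X\ell}H\Big\rceil,\quad L=\Big\lfloor\frac H{22\log n}\Big\rfloor,\quad m=\max\Big\{1,\Big\lfloor\frac{\log n}{60\ell}\Big\rfloor\Big\},\quad K=mL,\quad h=\frac1{4Kb}.$$

Then $1\le L\le P/22$ and $b\ge16$. By (7), $\ell\le\log b\le3\ell$. Since $\ell\le\log n$, we have $K\asymp H/\ell$ and $h\asymp1/X$. Consequently,

$$K\log b\asymp H,\qquad nh^5/K\asymp H,\qquad h^3/K\asymp r,\qquad nh\ge1. \tag{14}$$

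If $m\ge2$, then $\ell\le(\log n)/120$, so $H\ge n^{1/7-1/120}$. In that case also $b^m\le e^{3\ell m}\le n^{1/20}$, so $mb^m\le L$ for large $n$. Thus $m\min\{L,b^m\}\le L$ whether $m=1$ or $m\ge2$.

*Step 2: Networks.* Let $w=mbh$, so that $2Lw=1/2$. Define a bump, $L$ tents, and a template for each word $\pi\in\{0,\dots,b-1\}^m$:

$$\phi(z)=z_+-2(z-h/4)_++2(z-3h/4)_+-(z-h)_+,$$

$$\Lambda_l(y)=(y-2lw)_+-2(y-(2l+1)w)_++(y-(2l+2)w)_+,\qquad0\le l<L,$$

$$\Psi_\pi(z)=\sum_{i=0}^{m-1}\phi\big(z-(ib+\pi_i)h\big).$$

The bump is supported on $[0,h]$ and has integral zero. It satisfies $\|\phi\|_\infty=\phi(h/4)=h/4$, $\int_0^{h/2}\phi=h^2/16$ and $\int\phi^2\asymp h^3$.

Split $\omega\in\{0,\dots,b-1\}^K$ into $L$ words $\pi^0,\dots,\pi^{L-1}$ of length $m$. For a constant $0<\gamma\le\min\{1,R/108\}$, put

$$g_\omega(y)=\frac\gamma K\sum_l\Psi_{\pi^l}(\Lambda_l(y))=\frac\gamma K\sum_{\pi\text{ used}}\Psi_\pi\Big(\sum_{l:\pi^l=\pi}\Lambda_l(y)\Big).$$

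The two expressions agree because at most one tent is nonzero at any point and $\Psi_\pi(0)=0$.

We implement the second expression. Each inner sum is nonnegative, so it can be a hidden node. These nodes and their inputs use $9L$ edges. Each template that is used needs $12m$ edges. By Step 1, the total is at most $21L$.

If a word occurs $L_\pi\ge1$ times, its inner node has mass at most $8L_\pi$. Each node of its template then has mass at most $9L_\pi$. The path norm is therefore at most $(\gamma/K)\sum_\pi6m\cdot9L_\pi=54\gamma$.

With $c_0=\min\{1,R/2\}$, define

$$f_\omega(x)=\big(c_0+c_0\,g_\omega(x_1/c_0),\,0,\dots,0\big).$$

This field uses at most $21L+1\le P$ edges and has path norm at most $c_0+54\gamma\le R$. Its trajectory from $0$ is $(c_0y_\omega,0,\dots,0)$, where $\dot y_\omega=1+g_\omega(y_\omega)$ and $y_\omega(0)=0$.

*Step 3: Information.* The function $g_\omega$ is supported on $2K$ cells of the grid $h\mathbb Z$ inside $[0,1/2]$, which we call active. On each, it is a translate of $\pm(\gamma/K)\phi$. Its primitive $G_\omega(y)=\int_0^yg_\omega$ vanishes outside the active cells, and

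$$|g_\omega|\le1/2,\qquad|G_\omega|\le\gamma h^2/K,\qquad\|g_\omega\|_2^2\le\gamma^2h^3/K.$$

Insert $(1+g)^{-1}=1-g+g^2/(1+g)$ into $t=\int_0^{y_\omega(t)}(1+g_\omega)^{-1}$. This gives

$$|y_\omega(t)-t-G_\omega(y_\omega(t))|\le2\gamma^2h^3/K. \tag{$*$}$$

Each cell is crossed in time at most $2h$, so at most $3nh$ observations occur during a crossing. Let $\mathbb P_\omega$ be the law of the data, and let $\mathbb P_*$ be their law when $g=0$. The Gaussian divergence formula, $(*)$ and (14) give

$$\mathrm{KL}(\mathbb P_\omega\|\mathbb P_*)\le C\gamma^2\Big(Knh\frac{h^4}{K^2}+\frac{nh^6}{K^2}\Big)\le C\gamma^2H.$$

A Hamming ball of radius $K/2$ contains at most $2^Kb^{K/2}$ words. Greedy selection therefore gives a set $\Omega$ with pairwise distances at least $K/2$ and $|\Omega|\ge(b/4)^{K/2}\ge b^{K/4}$. In particular, $\log|\Omega|\ge cH\ge c\log n$.

By Fano's inequality, every rule for identifying $\omega\in\Omega$ has worst-case error probability at least

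$$1-\frac{\max_\omega\mathrm{KL}(\mathbb P_\omega\|\mathbb P_*)+\log2}{\log|\Omega|}.$$

This is at least $1/2$ when $\gamma$ is a sufficiently small constant and $n$ is large.

*Step 4: Integrated field loss.* Distinct $\omega,\omega'\in\Omega$ satisfy

$$\|g_\omega-g_{\omega'}\|_2^2\ge c\gamma^2h^3/K\ge cr.$$

Given any estimator $\hat f$, put $\hat g(y)=\hat f_1(c_0y,0,\dots,0)/c_0-1$. Every $y_\omega$ traverses $[0,1/2]$ with speed at most $3/2$. Under $f_\omega$, the loss (2) is therefore at least

$$\tfrac23c_0^2\int_0^{1/2}(\hat g-g_\omega)^2.$$

Apply Step 3 to the rule that selects the $g_\omega$ nearest to $\hat g$. Whenever this rule errs, the loss is at least $cr$.

*Step 5: Uniform losses.* The classes are nested, so it suffices to take $P=22$. For large $n$, we then have $K=1$ and $h\asymp\delta_n$. Let $\omega\ne\omega'$. Then $\|g_\omega-g_{\omega'}\|_\infty=\gamma h/4$.

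By $(*)$, $\|y_\omega-y_{\omega'}\|_\infty\le Ch^2<h/4$. Consider the times at which $y_\omega$ reaches the quarter point and the midpoint of its first active cell. At both times, $y_{\omega'}$ lies in the same cell, where $g_{\omega'}=G_{\omega'}=0$. At the first time, $|\dot y_\omega-\dot y_{\omega'}|=\gamma h/4$. At the second,

$$|y_\omega-y_{\omega'}|\ge\gamma h^2/16-4\gamma^2h^3\ge\gamma h^2/32.$$

The fields and velocities are thus separated by $c\delta_n$, and the trajectories by $c\delta_n^2$. Applying Step 3 to the three corresponding nearest-neighbor rules completes the proof. ∎

### A.4 Analytic fields

Constants in this section may depend on the analytic model. We use two facts about the ring of germs of holomorphic functions at a point of $\mathbb C^k$ (Hörmander, 1990, Section 6.3):

- Every ideal is finitely generated.
- If holomorphic functions converge uniformly on a fixed neighborhood of the point and their germs belong to an ideal, then the germ of the limit belongs to that ideal.

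**Lemma A.4.** *Let $F(z,t)$ be a real analytic function on a neighborhood of $\mathcal K\times[0,1]$, where $\mathcal K\subset\mathbb R^k$ is compact. Then $\|\partial_t^qF(z,\cdot)\|_\infty\le C\|F(z,\cdot)\|_2$ for all $z\in\mathcal K$ and $q\in\{1,2\}$.*

*Proof.* Fix $q$ and $z_0\in\mathcal K$. There is a complex neighborhood $V$ of $z_0$ such that $\partial_t^qF$ extends to a bounded continuous function on $V\times[0,1]$, holomorphic in $z$. For real $\mu\in L^1[0,1]$, put

$$F_\mu(z)=\int_0^1\partial_t^qF(z,t)\mu(t)\,dt.$$

Let $c_j$ be the function obtained from $\mu(t)=t^{j+2}(1-t)^2$, for $j\ge0$. Integration by parts gives $|c_j(z)|\le C_j\|F(z,\cdot)\|_2$ for real $z$ near $z_0$.

The ideal generated by the germs of all the $c_j$ is generated by finitely many of them, say $c_0,\dots,c_{j_0}$. The polynomials above span a dense subspace of $L^1$. By the closure property, the germ of every $F_\mu$ lies in this ideal. Hence $L^1$ is the union over $i\ge1$ of the sets

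$$\Big\{\mu:\ |F_\mu(z)|\le i\max_{j\le j_0}|c_j(z)|\ \text{ for all }z\in V\text{ with }|z-z_0|<1/i\Big\}.$$

These sets are closed, convex and symmetric. By Baire's theorem, one of them contains a ball centered at $0$. Taking the supremum over that ball gives $\|\partial_t^qF(z,\cdot)\|_\infty\le C\max_{j\le j_0}|c_j(z)|$ for real $z$ near $z_0$. Compactness of $\mathcal K$ finishes the proof. ∎

*Proof of Theorem 4.4.* By continuous dependence and compactness, all trajectories of the model lie in a centered ball of some radius $\rho$. Let $\bar s$ be obtained by averaging $Y^{\rm e}$ over $\lceil\sqrt n\rceil$ equal intervals. Let $\check s$ be its pointwise projection onto the centered ball of radius $\rho+1$. With $\mathcal Iv(t)=\int_0^tv$, choose a measurable minimizer

$$(\hat a,\hat\theta)\in\operatorname*{argmin}_{(a,\theta)\in A\times\Theta}\big\|\mathcal I\big(\bar s-a-\mathcal I(f_\theta\circ\check s)\big)\big\|_2. \tag{15}$$

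Put $v=\bar s-s_0$. Its bias is uniformly at most $Cn^{-1/2}$. By (8), $\mathbb E|\mathcal Iv(t)|^2\le C/n$ for each $t$, and $\mathbb E\|v\|_2^2\le Cn^{-1/2}$. Thus

$$\zeta=\|\mathcal Iv\|_2+\|v\|_2^2\qquad\text{satisfies}\qquad\mathbb E\zeta\le Cn^{-1/2}.$$

The projection changes $\bar s$ only where $|v|>1$. Hence $|\check s-\bar s|\le|v|^2$, and also $|\check s-s_0|\le|v|$. Taylor's theorem gives, uniformly in $\theta$,

$$f_\theta(\check s)-f_\theta(s_0)=Df_\theta(s_0)\,v+O(|v|^2).$$

The matrix $Df_\theta(s_0(t))$ and its time derivative are uniformly bounded. Integrating by parts therefore yields

$$\sup_\theta\|\mathcal I(f_\theta\circ\check s-f_\theta\circ s_0)\|_2\le C\zeta.$$

Let $u_{a,\theta}=a+\mathcal I(f_\theta\circ s_0)-s_0$. We have shown that the objective in (15) differs from $\|\mathcal Iu_{a,\theta}\|_2$ by at most $C\zeta$. Since $u_{a_0,\theta_0}=0$, the function $u=u_{\hat a,\hat\theta}$ satisfies $\|\mathcal Iu\|_2\le C\zeta$.

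Solutions of an analytic differential equation depend analytically on time, parameters and initial state. Each coordinate of $\mathcal Iu_{a,\theta}(t)$ is therefore analytic in $(a,\theta,a_0,\theta_0,t)$ on a neighborhood of $(A\times\Theta)^2\times[0,1]$. Lemma A.4 gives $\|u\|_\infty+\|u'\|_\infty\le C\zeta$.

Finally, $u'=(f_{\hat\theta}-f_{\theta_0})\circ s_0$, and (13) holds with $R$ replaced by a common Lipschitz constant of the fields on the ball. Taking expectations proves the theorem. ∎
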